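# Dimension-Free Limits of Data Compression in Online Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Stellato solve Wasserstein distributionally robust optimization (DRO) problems on a data stream by compressing the stream to $K$ cluster means. They bound the limiting regret by a Wasserstein distance, which can remain of order one until $K$ is exponential in the dimension $d$. We determine how far this guarantee can be improved for i.i.d. data in the Euclidean unit ball, vanishing radii, and losses that are maxima of $J\ge2$ affine $1$-Lipschitz pieces. For $2\le K\le e^{d^2}$, the best worst-case expected limiting regret is, up to universal constants,
$$K^{-2/d}\min\Big\{1,\sqrt{\log J/\min\{d,\log K\}}\Big\}.$$
For $J\le K\le e^d$, this is of order $\sqrt{\log J/\log K}$. The lower bound holds on a single binary decision problem for every clustering algorithm, even one that knows the distribution and the loss. The upper bound is attained by a one-pass randomized algorithm that knows neither, with $O(Kd)$ memory and clustering time per datapoint. Both bounds extend to smooth concave pieces, with an added curvature term. We also show that exact $K$-means can have constant regret in high dimension, while an elbow rule for the number of clusters restores the optimal rate for affine pieces when $K\le e^d$.

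## 1 Introduction

Decisions under uncertainty often have to be recomputed as data arrive. Wasserstein DRO protects such decisions by optimizing against every distribution near the empirical one (Mohajerin Esfahani and Kuhn, 2018), but its reformulations grow with the sample. Wang and Stellato (2025) keep the size fixed by grouping the stream into $K$ clusters and retaining the mean and weight of each. Their Theorems 4.2 and 4.3 bound the limiting regret against uncompressed DRO by a multiple of the $W_1$ distance between the true and clustered distributions. They also give sharper instance-dependent terms, but no rate in $K$ for them.

The Wasserstein guarantee says little in high dimension. By a volume comparison, the uniform distribution on the unit ball is at $W_1$ distance at least $K^{-1/d}/4$ from every $K$-point distribution. Yet the method is intended for this regime: their portfolio experiment has $d=300$, $K=15$, and a loss with two affine pieces. We ask whether cluster means can guarantee small regret independently of the dimension, and how many clusters this takes.

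### 1.1 Our contributions

We consider i.i.d. data in the unit ball and vanishing radii. The loss is a maximum of $J\ge2$ concave pieces that are $L$-Lipschitz and $M$-smooth, with $M\le L$. For $K\ge 2$, put
$$d_K=\min\{d,\log K\},\qquad \Phi_K=L\min\Big\{1,\sqrt{\log J/d_K}\Big\}+M. \tag{1}$$

- *A lower bound for all clustering algorithms:* We construct a problem with binary decisions on which every method that compresses to $K$ cluster means has limiting regret at least $cK^{-2/d}\Phi_K$. The method may know the loss and recluster all the data at every step.
- *A matching online algorithm:* We give a one-pass randomized clustering with expected limiting regret at most $CK^{-2/(d+26)}\Phi_K$. This matches the lower bound for $K\le e^{d^2}$. In that range, deterministic cluster supports with the same guarantee exist.
- *A guarantee for an elbow rule:* For affine pieces, exact $K$-means can have regret $L/10$ whenever $d\ge1+\log_2K$. Choosing the number of clusters where the $k$-means cost curve is flattest gives regret at most $L\sqrt{\log J/\log K}$.

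In particular, for affine pieces and small $\eta$, a guarantee of $\eta L$ in all dimensions takes $K=J^{\Theta(1/\eta^2)}$ clusters.

### 1.2 Related work

**Scenario reduction and DRO.** Wang, Becker, Van Parys and Stellato (2022) introduced DRO around cluster means for static data. Rujeerapaiboon et al. (2022) study the worst-case Wasserstein error of scenario reduction. Huang et al. (2022) construct sampling-based coresets for Wasserstein DRO. Our lower bound concerns the regret of the decision and is specific to cluster means.

**Quantization.** In fixed dimension, optimal quadratic quantizers integrate smooth functions with error $O(K^{-2/d})$ (Pagès, 1998). Lemaire, Montes and Pagès (2020) obtain this order for Lipschitz convex functions when $d=1$ and the density is regular. These rates give no decay for $K\le e^d$.

**Covariance loss.** The closest dimension-free results are due to Boedihardjo, Strohmer and Vershynin (2024) and Jain, Sah and Sawhney (2022). The latter show that every distribution on the ball has a $K$-cell partition whose within-cell covariance has Frobenius norm $O(1/\sqrt{\log K})$, which is optimal. Projecting onto the span of the slopes turns this into an error of $O(L(J/\log K)^{1/4})$ for maxima of $J$ affine functions. We improve this to the optimal $O(L\sqrt{\log J/\log K})$.

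**Entropic transport.** Our algorithm runs the stochastic method of Genevay et al. (2016) toward a random Gaussian codebook. The analysis uses a soft-covering argument (Wyner, 1975) and Minty's change of variables, which Carlier, Pegon and Tamanini (2023) applied to entropic transport. Our contribution is to use the Gaussian marginal to control the bias of the cluster means for all losses at once.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $B$ is its closed unit ball in $\mathbf R^d$, and $\gamma$ is the standard Gaussian distribution. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants, which may change between lines. We have not optimized them.

## 2 The online problem

We work in the model of Wang and Stellato, with bounded data and exact solves. The following assumptions hold throughout, with $d\ge1$ and $K\ge2$.

**Assumption 2.1 (Data).** The datapoints are i.i.d. from a distribution $\mathbf P$ on $B$. Ambiguity sets are Wasserstein balls of order $p\in[1,\infty]$ over a closed convex set $S\supseteq B$, with deterministic radii $\varepsilon_t\to0$.

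**Assumption 2.2 (Loss).** Fix $J\ge2$, $L>0$ and $0\le M\le L$. Let $\mathcal F$ consist of the functions $\max_{j\le J}\phi_j$, where each $\phi_j:\mathbf R^d\to\mathbf R$ is concave and $L$-Lipschitz with $M$-Lipschitz gradient. The loss is $f(u,x)=\max_{j\le J}f_j(u,x)$, where each $f_j$ has these properties in $u$ and is convex and continuous in $x$. The decision set $\mathcal X$ is compact and need not be convex.

Affine pieces correspond to $M=0$.

**Compression and regret.** At time $t$ there are $n_t=n_0+t$ datapoints, with $n_0\ge 1$ and empirical distribution $\hat{\mathbf P}_t$. A clustering algorithm partitions them into at most $K$ clusters. The distribution $\hat{\mathbf P}^K_t$ places each cluster's share of the mass at its mean.

Let $\bar f_t(x)$ and $\bar f^K_t(x)$ be the worst-case expected losses over the balls of radius $\varepsilon_t$ around $\hat{\mathbf P}_t$ and $\hat{\mathbf P}^K_t$. The online decision $x^K_t$ minimizes $\bar f^K_t$, and the dynamic regret is
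$$R(T,K)=\frac1T\sum_{t=0}^{T-1}\Big(\bar f_{t+1}(x^K_t)-\min_{x\in\mathcal X}\bar f_{t+1}(x)\Big). \tag{2}$$

**Definition 2.1 (Assignment rule).** A *rule* $w$ gives a point $u$ the label $k\le K$ with probability $w(k\mid u)$. Let $U\sim\mathbf P$ have label $\kappa$, and put
$$\theta^k=\Pr(\kappa=k),\qquad \bar u^k=\mathbf E[U\mid\kappa=k],\qquad \mathbf P^w=\sum_k\theta^k\delta_{\bar u^k}.$$
The *gap* of a function $\phi$ and the *error* of the rule are
$$\operatorname{gap}_w(\phi)=\mathbf E_{\mathbf P}\phi-\mathbf E_{\mathbf P^w}\phi,\qquad \mathcal E(w)=\sup_{\phi\in\mathcal F}\operatorname{gap}_w\Big(\phi+\frac M2\|\cdot\|^2\Big).$$

The frozen cluster supports of Wang and Stellato are rules with values in $\{0,1\}$. The error of a rule controls its regret.

**Lemma 2.1 (From gaps to regret).** Let
$$a_t=\sup_{\phi\in\mathcal F}|\mathbf E_{\hat{\mathbf P}_t}\phi-\mathbf E_{\mathbf P}\phi|,\qquad \omega_t=W_1(\hat{\mathbf P}^K_t,\mathbf P^w).$$
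The $t$-th summand of (2) is at most
$$\mathcal E(w)+2a_{t+1}+2L\omega_t+L(\varepsilon_t+\varepsilon_{t+1}).$$
If all datapoints after some fixed time are labeled independently by $w$, then $\limsup_T R(T,K)\le\mathcal E(w)$ almost surely.

## 3 A lower bound for every clustering

The hard instance is chosen before the algorithm, so knowledge of the loss does not help.

**Theorem 3.1 (Regret lower bound).** For all $d,K,J,L,M$ as above, there are $\mathbf P$, $f$, and a finite set $\mathcal X$ of binary vectors with the following property. Almost surely, every sequence of partitions of the data into at most $K$ clusters satisfies
$$\liminf_{T\to\infty}R(T,K)\ge cK^{-2/d}\Phi_K .$$

A label carries at most $\log K$ nats of information, so it cannot resolve all of $d_K$ independent coordinates. For the affine term, the instance has one optimal decision and many slightly worse ones. Each of the latter is sensitive to the spread of a few coordinates, and every clustering hides enough spread to make one of them look best.

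**Remark on subsampling.** For affine pieces, $K$ raw datapoints approximate all expected losses within $O(LJ/\sqrt K)$ in expectation. This is the standard bound on $a_t$ used in Appendix B. For fixed $J$ and unrestricted dimension, cluster means therefore need exponentially more atoms than a subsample.

## 4 An optimal online clustering

A bound through $W_1$ charges the distance from each point to its cluster mean. We instead control the *bias*
$$\beta_w(u)=u-\sum_kw(k\mid u)\,\bar u^k .$$
If $g$ is convex with a bounded measurable subgradient selection $v$ on $B$, then
$$0\le\operatorname{gap}_w(g)\le\mathbf E[v(U)^T(U-\bar u^\kappa)]=\mathbf E[v(U)^T\beta_w(U)]. \tag{3}$$
In high dimension the bias need not be short. It suffices that it behave like a small multiple of a Gaussian vector, which has little correlation with any $J$ slopes.

### 4.1 The algorithm

Set
$$h=\begin{cases}5/\sqrt{\log K},&\log K\le5d,\\ d^{-1/2}(e^{5d}/K)^{2/(d+26)},&\log K>5d,\end{cases}\qquad A=2\sqrt{\log(2K)},\qquad \tau=\lceil KA^2h^{-6}\rceil. \tag{4}$$
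For codewords $z_1,\dots,z_K\in\mathbf R^d$ and offsets $b\in\mathbf R^K$, define
$$w_b(k\mid u)=\frac{\exp((u^Tz_k-b_k)/h)}{\sum_l\exp((u^Tz_l-b_l)/h)}.$$

**Algorithm 1 (Gaussian codebook clustering).**

1. Draw $z_1,\dots,z_K$ independently from $\gamma$, and set $b^1=0$.
2. For $i=1,\dots,\tau$, label datapoint $\hat u^i$ by $w_{b^i}$. Let $b^{i+1}$ be the projection onto $[-A,A]^K$ of
$$b^i+A\sqrt{K/\tau}\,\big(w_{b^i}(\cdot\mid\hat u^i)-\mathbf 1/K\big).$$
3. Freeze $b=\tau^{-1}\sum_{i\le\tau}b^i$, and label all later datapoints independently by $w=w_b$.

Each cluster stores a count and a sum. The algorithm needs $O(Kd)$ memory and $O(Kd)$ operations per datapoint, and it does not use $f$, $J$, $L$ or $M$.

### 4.2 The Gaussian bias

We compare the algorithm with the entropic optimal coupling of $\mathbf P$ and $\gamma$. For an integrable cost, this coupling exists and its density has a product form (Nutz, 2022, Theorem 4.2). For the quadratic cost, this gives real-valued functions $F$ and $G$ such that
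$$\rho(u,z)=\exp\big((u^Tz-F(u)-G(z))/h\big)$$
is the density, relative to $\mathbf P\otimes\gamma$, of a pair $(U,Z)$ with marginals $\mathbf P$ and $\gamma$.

We take the version
$$G(z)=h\log\int e^{(u^Tz-F(u))/h}\,d\mathbf P(u).$$
It is smooth, and its gradient is $m(z)=\mathbf E[U\mid Z=z]\in B$. Hence $G$ is $1$-Lipschitz. We normalize it so that $\int G\,d\gamma=0$.

**Lemma 4.1 (Bias identity).** Almost surely, $U-\mathbf E[m(Z)\mid U]=h\,\mathbf E[Z\mid U]$.

Thus the continuous label $Z$ has exactly the desired bias. The number of codewords needed to imitate it is governed by $\Lambda=\iint\rho^{3/2}\,d\mathbf P\,d\gamma$.

**Lemma 4.2 (Density moment).** We have $\Lambda^2\le e^{9/h^2}$. If $h\sqrt d\le1$, we also have $\Lambda^2\le e^{4d}(h\sqrt d)^{-d/2}$.

**Theorem 4.1 (Bias of the learned rule).** The freezing time satisfies $\tau\le CK^{3/2}$. For the rule $w$ of Algorithm 1, the quantity
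$$\Delta=\int\big\|\beta_w(u)-h\,\mathbf E[Z\mid U=u]\big\|\,d\mathbf P(u)$$
satisfies $\mathbf E\Delta\le Ch$, where the expectation is over the codewords and the first $\tau$ datapoints.

This recovers the rate of Jain, Sah and Sawhney for randomized rules. The within-cell covariance equals $\mathbf E[\beta_w(U)U^T]$, whose Frobenius norm is at most $h+\Delta$ by Bessel's inequality, and (4) gives $h\le C/\sqrt{\log K}$.

### 4.3 Regret guarantees

**Theorem 4.2 (Regret upper bound).** For every $\mathbf P$ on $B$, Algorithm 1 satisfies
$$\mathbf E\Big[\limsup_{T\to\infty}R(T,K)\Big]\le\mathbf E\,\mathcal E(w)\le CK^{-2/(d+26)}\Phi_K .$$
If $K\le e^{d^2}$, the right side is at most $CK^{-2/d}\Phi_K$. If $M=0$, then for every $T$,
$$\mathbf E R(T,K)\le\mathbf E\,\mathcal E(w)+\frac{CL(J+K^{3/4})}{\sqrt T}+\frac{2L}{T}\sum_{t=0}^T\varepsilon_t .$$

For affine pieces, the sampling term is therefore also free of the dimension. Randomized labels can be avoided if the supports may depend on $\mathbf P$.

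**Corollary 4.1 (Deterministic supports).** Let $K\le e^{d^2}$. For every $\mathbf P$ on $B$, there is a partition of $S$ into at most $K$ sets, with positive probability and $\mathbf P$-null relative boundaries, whose rule satisfies $\mathcal E(w)\le CK^{-2/d}\Phi_K$.

These supports meet Assumption 3.1 of Wang and Stellato. For $K\le e^{d^2}$, Theorem 3.1 is thus sharp within their framework.

## 5 $k$-means and the number of clusters

Wang and Stellato build their clusters with $k$-means and suggest the elbow method for choosing their number. In this section $M=0$. We first show that using the whole budget can be harmful.

**Proposition 5.1 (Full budget).** Let $d\ge1+\log_2K$. There are $\mathbf P$ and a loss with two affine pieces on $\mathcal X=[0,1]$ such that exact $K$-means reclustering at every step gives $R(T,K)\to L/10$ almost surely.

Let $V_k$ be the optimal $k$-means cost of $\mathbf P$. The Wasserstein bound gives regret $O(L\sqrt{V_k})$. The next result replaces the height of the cost curve by its decrease. Its proof is an energy increment, as in the weak regularity lemma of Frieze and Kannan (1999).

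**Proposition 5.2 (Elbow rule).** The rule $w$ of an optimal $k$-means partition of $\mathbf P$ satisfies $\mathcal E(w)\le L\sqrt{V_k-V_{Jk}}$. If $k$ minimizes $V_k-V_{Jk}$ over $1\le k\le K$, then
$$\mathcal E(w)\le L\min\Big\{1,\sqrt{\log J/\log K}\Big\}.$$

By Lemma 2.1 and Theorem 3.1, this choice is optimal up to a universal constant when $K\le e^d$. Unlike Algorithm 1, it requires $J$ and exact $k$-means solutions for $\mathbf P$.

## 6 Conclusions

For bounded data and $K\le e^{d^2}$, the best worst-case limiting regret obtainable from $K$ cluster means has order $K^{-2/d}\Phi_K$. With affine pieces, a dimension-free guarantee exists, and it decays as $1/\sqrt{\log K}$. With curved pieces, a regret of order $M$ can persist for all $K\le e^d$.

For $K>e^{d^2}$, our two bounds have exponents $2/d$ and $2/(d+26)$ and do not match. The lower bound uses discrete decisions, and we make no claim about loss-aware clustering on convex decision sets. Our constants are too large to predict performance at budgets such as $K=15$.

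## References

- M. Boedihardjo, T. Strohmer, and R. Vershynin (2024). Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. *Found. Comput. Math.*
- S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- G. Carlier, P. Pegon, and L. Tamanini (2023). Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE.*
- A. Frieze and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica.*
- A. Genevay, M. Cuturi, G. Peyré, and F. Bach (2016). Stochastic optimization for large-scale optimal transport. *NeurIPS.*
- R. Huang, J. Huang, W. Liu, and H. Ding (2022). Coresets for Wasserstein distributionally robust optimization problems. *NeurIPS.*
- V. Jain, A. Sah, and M. Sawhney (2022). Optimal minimization of the covariance loss. arXiv:2205.01773.
- V. Lemaire, T. Montes, and G. Pagès (2020). New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.
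- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT.*
- P. Mohajerin Esfahani and D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- M. Nutz (2022). *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University.
- G. Pagès (1998). A space quantization method for numerical integration. *J. Comput. Appl. Math.*
- N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann (2022). Scenario reduction revisited: Fundamental limits and guarantees. *Math. Program.*
- I. Wang, C. Becker, B. Van Parys, and B. Stellato (2022). Mean robust optimization. arXiv:2207.10820.
- I. Wang and B. Stellato (2025). Fast online distributionally robust optimization via data compression. arXiv:2504.08097.
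- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory.*

## A Proofs of Section 2 and Section 3 results

We use two elementary bounds. Since $W_1\le W_p$, every $\phi\in\mathcal F$ satisfies
$$\mathbf E_\mu\phi\le\sup_{W_p(\mathbf Q,\mu)\le\varepsilon}\mathbf E_{\mathbf Q}\phi\le\mathbf E_\mu\phi+L\varepsilon. \tag{5}$$
For probability vectors $\theta,\theta'$ and points $y_k,y'_k\in B$,
$$W_1\Big(\sum_k\theta_k\delta_{y_k},\sum_k\theta'_k\delta_{y'_k}\Big)\le\sum_k\big(2|\theta_k-\theta'_k|+\|\theta_ky_k-\theta'_ky'_k\|\big). \tag{6}$$
To see (6), test against a $1$-Lipschitz function vanishing at $0$. The $k$-th difference is at most $|\theta_k-\theta'_k|+\theta_k\|y_k-y'_k\|$, and
$$\theta_k(y_k-y'_k)=(\theta_ky_k-\theta'_ky'_k)+(\theta'_k-\theta_k)y'_k.$$

**Proof of Lemma 2.1.** For each $x$, the function $f(\cdot,x)+\frac M2\|\cdot\|^2$ is a maximum of convex functions, so its gap lies in $[0,\mathcal E(w)]$. The quadratic term does not depend on $x$. Hence, for all $x,y\in\mathcal X$,
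$$\mathbf E_{\mathbf P}[f(u,x)-f(u,y)]\le\mathbf E_{\mathbf P^w}[f(u,x)-f(u,y)]+\mathcal E(w).$$
Take $x=x^K_t$, and let $y$ minimize $\bar f_{t+1}$. By (5), the left side is at least the $t$-th summand minus $2a_{t+1}+L\varepsilon_{t+1}$. By (5) and the optimality of $x^K_t$, the expectation on the right is at most $2L\omega_t+L\varepsilon_t$. This proves the first claim.

For the second, $a_t\le LW_1(\hat{\mathbf P}_t,\mathbf P)\to0$ almost surely. Also $\omega_t\to0$ almost surely, by (6) and the strong law of large numbers. ∎

**Proof of Theorem 3.1.** Let $\nu=\min\{d,\lceil\log K\rceil\}$. Let $\mathbf P$ be the law of $U=\nu^{-1/2}(Y_1,\dots,Y_\nu,0,\dots,0)$, where the $Y_i$ are independent and uniform on $[-1,1]$.

*Step 1: residual variance.* Fix any rule $w$, and let $\sigma_i^2=\mathbf E\operatorname{Var}(Y_i\mid\kappa)$. The mutual information of $Y$ and $\kappa$ is at most $\log K$. Subadditivity of differential entropy and the Gaussian maximum-entropy bound give
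$$\log K\ge\nu\log2-\frac12\sum_{i\le\nu}\log(2\pi e\sigma_i^2).$$
By the arithmetic–geometric mean inequality,
$$\frac1\nu\sum_{i\le\nu}\sigma_i^2\ge\frac2{\pi e}K^{-2/\nu}. \tag{7}$$

*Step 2: clusterings of the data.* Given a partition of the data at time $t$, couple $U$ with a uniformly chosen datapoint so as to attain $W_1(\mathbf P,\hat{\mathbf P}_t)$. Give $U$ the label of that datapoint. This defines a rule $w_t$ whose label probabilities are the cluster weights. By Jensen's inequality,
$$W_1(\mathbf P^{w_t},\hat{\mathbf P}^K_t)\le W_1(\mathbf P,\hat{\mathbf P}_t). \tag{8}$$
We work on the almost sure event that the right side tends to zero. This event does not depend on the partitions.

*Step 3: affine pieces.* Let $q=\min\{\nu,\lfloor\log_2J\rfloor\}$. For a $q$-element set $I\subseteq\{1,\dots,\nu\}$ and $s\in[-1,1]^I$, define
$$\phi_{I,s}(u)=\frac L{\sqrt q}\sum_{i\in I}\Big|u_i-\frac{s_i}{\sqrt\nu}\Big|.$$
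This is a maximum of $2^q\le J$ affine functions with slopes of norm $L$. For $|y|\le1$, we have $\frac12\int_{-1}^1|y-s|\,ds=(1+y^2)/2$. By (7), the average of $\operatorname{gap}_w(\phi_{I,s})$ over uniform $I$ and $s$ is therefore
$$\frac L{\sqrt{q\nu}}\cdot\frac q\nu\sum_i\frac{\sigma_i^2}2\ \ge\ 4g,\qquad\text{where}\quad g=\frac L{4\pi e}\sqrt{\frac q\nu}\,K^{-2/\nu}.$$
Restrict $s$ to a finite grid that approximates every $\phi_{I,s}$ uniformly within $g/2$. This gives a fixed list $\phi^1,\dots,\phi^N$ such that $\max_i\operatorname{gap}_w(\phi^i)\ge3g$ for every rule $w$.

Let $\mathcal X=\{0,e_1,\dots,e_N\}\subset\mathbf R^N$, and define
$$f(u,0)=0,\qquad f(u,e_i)=\phi^i(u)-\mathbf E_{\mathbf P}\phi^i+g.$$
Extending each piece linearly in $x$ shows that Assumption 2.2 holds. Every nonzero decision has true expected loss $g$. Under any $\mathbf P^w$, some nonzero decision has expected loss at most $-2g$.

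By (5) and (8), $\min_x\bar f^K_t(x)<0$ for all large $t$, so $x^K_t\ne0$. Since $\bar f_{t+1}$ converges to the true expected loss on the finite set $\mathcal X$, we obtain $R(T,K)\to g$.

*Step 4: curvature.* Suppose $M>0$. Let $\phi(u)=-\frac M2\|u\|^2$ on $B$ and $\phi(u)=-M(\|u\|-\frac12)$ outside $B$. Then $\phi\in\mathcal F$ because $M\le L$. By (7), every rule satisfies
$$\mathbf E_{\mathbf P^w}\phi-\mathbf E_{\mathbf P}\phi\ge4g',\qquad\text{where}\quad g'=\frac{M}{4\pi e}K^{-2/\nu}.$$
Take $\mathcal X=\{0,1\}$ and $f(u,x)=x(\phi(u)-\mathbf E_{\mathbf P}\phi-g')$. Decision $1$ has true expected loss $-g'$, but expected loss at least $3g'$ under any $\mathbf P^w$. As in Step 3, $x^K_t=0$ eventually and $R(T,K)\to g'$.

Use the instance with the larger limit, setting $g'=0$ if $M=0$. We have $\nu\le3d_K$, $\lfloor\log_2J\rfloor\ge\frac12\log J$, and $K^{-2/\nu}\ge e^{-2}K^{-2/d}$. Hence $\max\{g,g'\}\ge cK^{-2/d}\Phi_K$. ∎

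## B Proofs of Section 4 results

We use Gaussian concentration: if $\psi$ is $\lambda$-Lipschitz, then $\mathbf E e^{\psi(Z)-\mathbf E\psi(Z)}\le e^{\lambda^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

**Proof of Lemma 4.1.** We have $\nabla_z\rho(u,z)=\rho(u,z)(u-m(z))/h$. In particular, $\log\rho(u,\cdot)$ is $(2/h)$-Lipschitz, so $\rho$ and its gradient grow at most exponentially in $z$. Gaussian integration by parts gives
$$\int(u-m(z))\rho(u,z)\,d\gamma(z)=h\int z\,\rho(u,z)\,d\gamma(z).$$
For $\mathbf P$-almost every $u$, the measure $\rho(u,\cdot)\gamma$ is the law of $Z$ given $U=u$. ∎

**Proof of Lemma 4.2.** Jensen's inequality gives $\int\log\rho(u,z)\,d\gamma(z)\le0$. Concentration for the $(3/h)$-Lipschitz function $\frac32\log\rho(u,\cdot)$ then gives $\Lambda\le e^{9/(2h^2)}$.

Now suppose $h\sqrt d\le1$, and let $r^2=hd^{3/2}\le d$. Take a maximal $r$-separated set $\{y_i\}$ in $\mathbf R^d$. Each cell of its Voronoi partition lies within distance $r$ of its center. Let $\Gamma$ be the law of $(U,Z)$, let $E_i$ be the set of $(u,z)\in B\times\mathbf R^d$ with $\sqrt d\,u+z$ in cell $i$, and put $q_i=\Gamma(E_i)$.

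For $(u,z),(u',z')\in E_i$,
$$4\sqrt d\,(u-u')^T(z-z')\le\|\sqrt d\,(u-u')+z-z'\|^2\le4r^2.$$
Consequently,
$$\frac{\rho(u,z)\rho(u',z')}{\rho(u,z')\rho(u',z)}=e^{(u-u')^T(z-z')/h}\le e^d.$$
Take square roots, apply the arithmetic–geometric mean inequality to the two crossed terms, and integrate. By symmetry,
$$\Big(\int_{E_i}\sqrt\rho\,d\Gamma\Big)^2\le e^{d/2}\int_{E_i}\int_{E_i}\rho(u,z')\,d\Gamma(u',z')\,d\Gamma(u,z)\le e^{d/2}q_i.$$
The last step extends the inner integral to the whole space, where it equals $\int\rho(u,z')\,d\gamma(z')=1$. Since $\Lambda=\int\sqrt\rho\,d\Gamma$, the Cauchy–Schwarz inequality yields
$$\Lambda^2\le e^{d/2}\Big(\sum_i\sqrt{q_i}\Big)^2\le e^{d/2}\Big(\sum_iq_ie^{\|y_i\|^2/8}\Big)\Big(\sum_ie^{-\|y_i\|^2/8}\Big).$$

On $E_i$ we have $\|y_i\|\le\|z\|+2\sqrt d$. The first sum is thus at most $e^d\,\mathbf Ee^{\|Z\|^2/4}=e^d2^{d/2}$.

The open balls of radius $r/2$ around the $y_i$ are disjoint, and each has volume at least $(r/\sqrt d)^d=(h\sqrt d)^{d/2}$. On the $i$-th ball, $\|y\|^2\le2\|y_i\|^2+d/2$. The second sum is thus at most
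$$e^{d/32}(h\sqrt d)^{-d/2}\int e^{-\|y\|^2/16}\,dy=e^{d/32}(16\pi)^{d/2}(h\sqrt d)^{-d/2}.$$
The claim follows from $\frac32+\frac1{32}+\frac12\log(32\pi)<4$. ∎

**Proof of Theorem 4.1.**

*Step 1: parameters.* We claim that
$$\Lambda^2A^4h^{-12}\le CK. \tag{9}$$
If $\log K\le5d$, then $\Lambda^2\le K^{9/25}$ and $A^4h^{-12}\le C(\log K)^8$, which gives (9).

Otherwise, put $s=h\sqrt d<1$, so that $s^{-(d+26)/2}=Ke^{-5d}$. Lemma 4.2 gives
$$\Lambda^2h^{-12}\le e^{4d}d^6s^{-(d+24)/2}=e^{-d}d^6sK.$$
Moreover, $A^4s\le C(\log K)^2K^{-2/(d+26)}\le C(d+26)^2$. This gives (9) again.

Since $\Lambda\ge1$ by Jensen's inequality and $A\ge1$, (9) implies $\tau\le CK^{3/2}$ and $1/K\le Ch$. By Lemma 4.1,
$$\Delta=\int\Big\|\sum_kw(k\mid u)\bar u^k-\int\rho(u,z)m(z)\,d\gamma(z)\Big\|\,d\mathbf P(u). \tag{10}$$
This is at most $2$, so we may assume $h\le1$.

*Step 2: sampling the codewords.* Define
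$$\Delta_0=\int\Big|\frac1K\sum_k\rho(u,z_k)-1\Big|\,d\mathbf P(u),$$
$$\Delta_1=\int\Big\|\frac1K\sum_k\rho(u,z_k)m(z_k)-\int\rho(u,z)m(z)\,d\gamma(z)\Big\|\,d\mathbf P(u).$$
For fixed $u$, each integrand is the deviation of an i.i.d. average whose terms have norm at most $\rho(u,z_k)$. Split the terms according to whether $\rho\le K$. Bound the first part by its standard deviation and the second by twice its mean norm. With $\alpha=\Lambda/\sqrt K$, this gives, for $i=0,1$,
$$\mathbf E\Delta_i\le\Big(\frac1K\iint_{\rho\le K}\rho^2\,d\mathbf P\,d\gamma\Big)^{1/2}+2\iint_{\rho>K}\rho\,d\mathbf P\,d\gamma\le\sqrt\alpha+2\alpha.$$
Since also $\mathbf E\Delta_i\le2$, we obtain from (9) that
$$\mathbf E\Delta_i\le3\sqrt\alpha\le Ch^3/A. \tag{11}$$

*Step 3: learning the offsets.* Consider the probability measures
$$\Gamma_*(du,k)=K^{-1}\rho(u,z_k)\,\mathbf P(du),\qquad \Gamma_b(du,k)=w_b(k\mid u)\,\mathbf P(du).$$
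Under $\Gamma_*$, the label is uniform and the mean of cluster $k$ is $m(z_k)$. Let $b^*_k=G(z_k)$. Then $w_{b^*}(k\mid u)=\rho(u,z_k)/\sum_l\rho(u,z_l)$, so $\|\Gamma_{b^*}-\Gamma_*\|_1=\Delta_0$. Here $\|\cdot\|_1$ is the $L^1$ distance between densities.

Concentration and a union bound show that $b^*\in[-A,A]^K$ except with probability $2Ke^{-A^2/2}=1/(2K)$.

Given the codewords, Algorithm 1 is projected stochastic gradient descent on the convex function
$$\Psi(b)=h\int\log\sum_ke^{(u^Tz_k-b_k)/h}\,d\mathbf P(u)+\frac1K\sum_kb_k.$$
The stochastic gradients $\mathbf 1/K-w_b(\cdot\mid u)$ have norm at most $1$, and the box lies within distance $A\sqrt K$ of the initial point. Let $\xi$ be the excess of $\Psi$ at the averaged iterate $b$ over its minimum on the box. The standard bound for step size $\lambda=A\sqrt{K/\tau}$ (Nemirovski et al., 2009) gives
$$\mathbf E\xi\le\frac{KA^2+\tau\lambda^2}{2\tau\lambda}=A\sqrt{K/\tau}\le h^3.$$

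The vector $\nabla\Psi(b^*)$ is the difference between the label marginals of $\Gamma_*$ and $\Gamma_{b^*}$, so its $\ell_1$ norm is at most $\Delta_0$. When $b^*$ lies in the box, direct substitution gives
$$h\operatorname{KL}(\Gamma_{b^*}\,\|\,\Gamma_b)=\Psi(b)-\Psi(b^*)-\nabla\Psi(b^*)^T(b-b^*)\le\xi+2A\Delta_0.$$
Put $D=\|\Gamma_b-\Gamma_*\|_1\le2$. Pinsker's inequality, Jensen's inequality and (11) imply
$$\mathbf ED\le\frac1K+\mathbf E\Delta_0+\sqrt{2(\mathbf E\xi+2A\,\mathbf E\Delta_0)/h}\le Ch.$$

*Step 4: cluster means.* For every $k$,
$$\theta^k(\bar u^k-m(z_k))=\int(u-m(z_k))\,(\Gamma_b-\Gamma_*)(du,k).$$
Hence $\sum_k\theta^k\|\bar u^k-m(z_k)\|\le2D$. In (10), replacing $\bar u^k$ by $m(z_k)$ therefore costs at most $2D$. Replacing $w(k\mid u)$ by $\rho(u,z_k)/K$ then costs at most $D$, and what remains is $\Delta_1$. Thus $\mathbf E\Delta\le3\,\mathbf ED+\mathbf E\Delta_1\le Ch$. ∎

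**Proof of Theorem 4.2.** Let $\zeta=h\,\mathbf E\|\mathbf E[Z\mid U]\|$. By Lemma 4.1, $\zeta\le\min\{2,h\sqrt d\}$.

Fix $\phi=\max_j\phi_j\in\mathcal F$, and let $j(u)$ be the first active index at $u$. The convex function $\phi+\frac M2\|\cdot\|^2$ has subgradient $v(u)=\nabla\phi_{j(u)}(u)+Mu$. On $B$,
$$\|v(u)\|\le L+M,\qquad\|v(u)-\nabla\phi_{j(u)}(0)\|\le2M.$$
The first bound gives $h\,\mathbf E[v(U)^TZ]\le(L+M)\zeta$. The second gives
$$h\,\mathbf E[v(U)^TZ]\le h\,\mathbf E\max_j\nabla\phi_j(0)^TZ+2M\zeta\le hL\sqrt{2\log J}+2M\zeta.$$
Combining these with (3) and taking the supremum over $\phi$, we obtain
$$\mathcal E(w)\le L\min\{h\sqrt{2\log J},\zeta\}+2M\zeta+(L+M)\Delta. \tag{12}$$

Both cases of (4) give
$$h\le CK^{-2/(d+26)}/\sqrt{d_K},\qquad\zeta\le CK^{-2/(d+26)}.$$
In the first case this uses $K^{-2/(d+26)}\ge e^{-10}$. Since $d_K$ and $\log J$ are at least $\log2$, we also have $(L+M)/\sqrt{d_K}\le C\Phi_K$. The first claim now follows from (12), Theorem 4.1 and Lemma 2.1. For $K\le e^{d^2}$, we have $K^{-2/(d+26)}\le e^{52}K^{-2/d}$, which gives the second claim.

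Now let $M=0$. Subtract a constant from $\phi$ so that its largest intercept is $0$. Raising all intercepts below $-2L$ to $-2L$ then leaves $\phi$ unchanged on $B$. The maximum is a $1$-Lipschitz function of the $J$ pieces. By the vector contraction inequality (Maurer, 2016), the Rademacher complexity of the class is at most $\sqrt2$ times the sum of those of its pieces. Each of these is at most $3L/\sqrt{n_t}$, so symmetrization gives $\mathbf Ea_t\le CLJ/\sqrt{n_t}$.

Conditionally on $w$, the labeled datapoints after the first $\tau$ are i.i.d. Bounding the deviations of cluster weights and first moments by their standard deviations in (6) gives
$$\mathbf E\omega_t\le C\sqrt{K/n_t}+C\min\{1,\tau/n_t\}\le CK^{3/4}/\sqrt{n_t}.$$
Averaging the bound of Lemma 2.1 over $t$ completes the proof. ∎

**Proof of Corollary 4.1.** If $K$ is below a universal constant, then $K^{-2/d}\Phi_K\ge c(L+M)$ and one cluster suffices. Otherwise $K$ is large and $d\ge\sqrt{\log K}\ge16$.

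Put $\eta=K^{-2/d}/\sqrt{d_K}\le1$ and $K_0=\lfloor K\eta^2/2\rfloor$. Since $K\eta^2\ge K^{3/4}/\log K$, we have $K_0\ge\max\{\sqrt K,K\eta^2/4\}$. It follows that $\Phi_{K_0}\le\sqrt2\,\Phi_K$ and
$$(K/K_0)^{2/d}\le(4d)^{2/d}K^{8/d^2}\le C.$$
Theorem 4.2 thus gives a rule $w$ with $K_0$ labels and $\mathcal E(w)\le CK^{-2/d}\Phi_K$.

Cover a neighborhood of $B$ by finitely many grid cubes of diameter at most $\eta$ with $\mathbf P$-null boundaries. Let $q_i$ be their masses, and ignore those with $q_i=0$. We modify $w$ in three steps.

1. On cube $i$, replace $w(k\mid\cdot)$ by its $\mathbf P$-average $w_{ik}$. The cluster weights do not change, and by (6), $\mathbf P^w$ moves by at most $\eta$ in $W_1$.
2. Give each cube with $q_i>2/K$ its own label. There are fewer than $K/2$ such cubes, so at most $K$ labels are used. Within a cube, the old label is independent of $U$. The new clustered distribution is therefore the one obtained by recording both the old and new labels. By Jensen's inequality, no convex function has a larger gap.
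3. Assign each remaining cube entirely to label $k$ with probability $w_{ik}$, independently across cubes. The expected total change of the cluster weights is at most
$$\sum_k\Big(\sum_{i:\,q_i\le2/K}q_i^2w_{ik}\Big)^{1/2}\le\sqrt{2K_0/K}\le\eta.$$
The same bound holds for the first moments. By (6), some outcome moves the clustered distribution by at most $3\eta$.

The functions defining $\mathcal E$ are $(L+M)$-Lipschitz on $B$. Hence $\mathcal E$ increases by at most $4(L+M)\eta\le CK^{-2/d}\Phi_K$. Discard unused labels and attach the remaining null part of $S$ to one cell. ∎

## C Proofs of Section 5 results

**Proof of Proposition 5.1.** By a volume comparison, the ball of radius $0.9$ in $\mathbf R^{d-1}$ contains at least $2^{d-1}\ge K$ points at mutual distance at least $0.45$. Choose $K$ of them, $y_1,\dots,y_K$. Let $\mathbf P$ be uniform on the $2K$ points $(\pm0.2,y_i)\in B$. The two points with the same $y_i$ form a pair at distance $0.4$, and all other distances are larger.

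The sum of squared distances from $s$ points to their mean is $1/s$ times the sum of their squared mutual distances. Here this is at least $0.08(s-1)$, with equality only for a singleton or a pair. A partition into at most $K$ clusters thus costs at least $0.08K$, with equality only for the partition into the $K$ pairs.

There are finitely many partitions of the support, and their costs are continuous in the weights. Almost surely, the pairs are therefore also the unique optimal clusters of $\hat{\mathbf P}_t$ for all large $t$. The first coordinates of their means tend to $0$.

Take $f(u,x)=Lx(|u_1|-0.1)$. By (5), the compressed objective is $x$ times a number tending to $-L/10$, so eventually $x^K_t=1$. The uncompressed objective tends uniformly to $Lx/10$. Hence $R(T,K)\to L/10$. ∎

**Proof of Proposition 5.2.** Fix $\phi\in\mathcal F$, and refine the $k$-means partition according to the first active piece of $\phi$. The refinement has at most $Jk$ cells. Let $Y$ be the conditional mean of $U$ given the refined cell.

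On each refined cell, $\phi$ equals one of its affine pieces, so $\mathbf E\phi(U)\le\mathbf E\phi(Y)$. Orthogonality of conditional expectations gives
$$\mathbf E\|Y-\bar u^\kappa\|^2=V_k-\mathbf E\|U-Y\|^2\le V_k-V_{Jk}.$$
Therefore $\operatorname{gap}_w(\phi)\le L\,\mathbf E\|Y-\bar u^\kappa\|\le L\sqrt{V_k-V_{Jk}}$.

Let $s=\lfloor\log K/\log J\rfloor$. The differences $V_k-V_{Jk}$ at $k=1,J,\dots,J^s$ are nonnegative and sum to at most $V_1\le1$. The smallest is at most $1/(s+1)\le\min\{1,\log J/\log K\}$. ∎
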